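# Falsifying Observational Studies When the Effect Scale Is Unknown: Minimax Sample Sizes and Scale-Free Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized controlled trial (RCT) falsifies an observational study when their conditional treatment effects disagree. Existing tests fix the scale of comparison, so they can reject a sound study merely because its effects carry over as ratios and not as differences. We determine the cost of testing whether the studies agree on *some* scale. Assume bounded outcomes, overlap, and $K$ subgroups of comparable size. Let the scale be an unknown increasing function with Hölder smoothness $r\ge1$ and slope bounded below. To detect a small root-mean-square discrepancy $\varepsilon$, it is necessary and sufficient that the smaller study have

$$\frac{\sqrt K}{\varepsilon^2}+\frac{K}{\varepsilon^{2/r}}+\frac{\min\{K,\varepsilon^{-1/r}\}}{\varepsilon^2}$$

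patients, up to logarithms and an arbitrarily small power of $K$. If every increasing scale is allowed, the answer is $K/\varepsilon^2$, the cost of estimating all subgroup effects. With $d$ continuous covariates and $\beta$-Hölder regression functions, allowing every scale likewise forces the estimation rate $n^{-\beta/(2\beta+d)}$, up to logarithms. For $r$-smooth scales we find the exact exponent when $\beta>d/4$ and $r\ge 2\beta/d$. Finally, a discrepancy of $\varepsilon$ on every scale can always be exhibited using $O(1/\varepsilon)$ covariate values.

## 1 INTRODUCTION

Observational databases are large enough to estimate treatment effects in small subgroups, but their estimates may be biased. RCTs are protected against confounding, but are usually too small for such estimates. Hussain et al. (2023) proposed using the trial as a check on the database. They showed that internal and external validity imply a conditional moment restriction (CMR), which they test with a kernel statistic. The strategy is attractive because testing a function takes much less data than estimating it (Ingster and Suslina, 2003).

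A central point of their work is that a study should not be rejected just because its patients have a different baseline risk. They therefore compare causal contrasts, namely differences between treated and control means. This gives the intended protection if baseline factors act additively. If such factors act multiplicatively, the two studies have equal risk ratios and unequal risk differences, and the test rejects. Testing ratios instead only moves the difficulty, since the scale on which effects generalize is seldom known (Colnet et al., 2023).

We therefore study the hypothesis that the two studies agree on some scale, common to all subgroups. A rejection of this hypothesis cannot be answered by proposing another scale from the class. The question is whether a small trial can still deliver such a rejection.

**Contributions**: We want a procedure that (i) retains a study that is valid on any permitted scale, (ii) rejects otherwise with as few patients as possible, and (iii) explains its decision. Under bounded outcomes and overlap, with unknown propensity scores, we prove the following.

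(i) For $K$ subgroups of comparable size, we give upper and lower bounds on the sample size with matching exponents, for every smoothness $r\ge 1$ of the scale (Theorem 3.1).

(ii) When the scale is unrestricted, falsification loses its polynomial advantage over estimation. This holds for discrete covariates and for continuous covariates with Hölder regression functions, even if the observational study is infinitely large. In stated parameter ranges, smoothness of the scale restores the whole advantage (Theorems 3.1 and 3.2).

(iii) We characterize a positive discrepancy on all scales by a stochastic dominance relation among finitely many covariate values (Theorem 3.3). This is a scale-free counterpart of the witness function of Hussain et al.

## 2 SETUP AND MOTIVATING EXAMPLES

### 2.1 Notation & Assumptions

Write $S=0$ for the RCT and $S=1$ for the observational study. Let $A\in\{0,1\}$ be the treatment, $Y\in[0,1]$ the outcome, $Y_a$ the potential outcomes, and $X\in\mathcal X$ the covariates. Here $\mathcal X$ is the region covered by both studies. The four *risks* are

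$$\mu_{sa}(x)=E[Y\mid X=x,S=s,A=a],\qquad \mu=(\mu_{00},\mu_{01},\mu_{10},\mu_{11}).$$

They take values in $I=[\kappa,1-\kappa]$ for a fixed $\kappa\in[0,1/8]$.

Fix $H\ge2$. The $t$-Hölder norm of a function is the maximum of the sup norms of its derivatives of orders $0,\dots,\lceil t\rceil-1$ and the $(t-\lceil t\rceil+1)$-Hölder constants of the highest of these. We consider two settings.

- **(F)** $\mathcal X=\{1,\dots,K\}$, and the risks are otherwise unrestricted.
- **(C)** $\mathcal X=[0,1]^d$, and each risk has $\beta$-Hölder norm at most $H$.

In both, $\nu$ is the uniform distribution on $\mathcal X$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$.

**Assumption 2.1** (*Sampling and Overlap*). For each $(s,a)$ we observe $n_s$ i.i.d. pairs $(X,Y)$, and the four samples are independent. In each sample, $X$ has an unknown density with respect to $\nu$ that lies between $1/H$ and $H$. We put $n=\min(n_0,n_1)$.

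In particular, the treatment and selection propensities need not be known or smooth.

**Definition 2.1** (*Effect Measures and Scales*). An *effect measure* is a function $m(p,q)$ on $I^2$ that is strictly decreasing in the control risk $p$, strictly increasing in the treated risk $q$, and zero when $p=q$. A *scale* is a continuous, strictly increasing $g:I\to\mathbb R$, which we identify with the effect measure $g(q)-g(p)$. We write

- $\mathcal E$ for the class of all effect measures;
- $\mathcal G_\uparrow$ for the class of all scales;
- $\mathcal G_r$, for $r\ge1$, for the scales with $r$-Hölder norm at most $H$ and slope at least $1/H$.

Thus $\mathcal G_r\subset\mathcal G_1\subset\mathcal G_\uparrow\subset\mathcal E$. For $\kappa>0$ and $H$ large enough, $\mathcal G_r$ contains the identity, logarithmic, logit and probit scales.

The causal assumption to be tested, for a given class $\mathcal G\subset\mathcal E$, is the following.

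**Assumption 2.2** (*Validity on Some Scale*).

- *Internal validity*: $\mu_{sa}(x)=E[Y_a\mid X=x,S=s]$ for all $s,a,x$.
- *External validity*: there is $m\in\mathcal G$ such that, for every $x$, the value $m\big(E[Y_0\mid X=x,S=s],E[Y_1\mid X=x,S=s]\big)$ does not depend on $s$.

Let $\Sigma_m=\{z\in I^4: m(z_{00},z_{01})=m(z_{10},z_{11})\}$. Assumption 2.2 implies

$$H_0(\mathcal G):\quad\text{there is } m\in\mathcal G\text{ with }\mu(x)\in\Sigma_m\text{ for all }x.$$

It implies nothing more about the observed law. Indeed, if $H_0(\mathcal G)$ holds, we may draw each $Y_a$ given $(X,S)$ from the observed law in arm $a$, independently of $A$.

We measure discrepancy in units of risk:

$$\Gamma(\mu,m)=\Big(\int \operatorname{dist}(\mu(x),\Sigma_m)^2\,d\nu(x)\Big)^{1/2},\qquad \Gamma(\mu,\mathcal G)=\inf_{m\in\mathcal G}\Gamma(\mu,m),$$

where dist is Euclidean distance. So $\Gamma(\mu,\mathcal G)$ is the amount by which the risks must be changed to reconcile the studies.

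**Definition 2.2.** An *$\varepsilon$-test for $\mathcal G$* rejects with probability at most $0.05$ whenever $H_0(\mathcal G)$ holds, and with probability at least $0.95$ whenever $\Gamma(\mu,\mathcal G)\ge\varepsilon$. Both requirements are uniform over the laws allowed by the setting and Assumption 2.1.

### 2.2 Motivation: Testing Agreement on Some Scale, rather than on a Chosen Scale

**Example 2.1.** Suppose that $E[Y_a\mid X,U,S]=b(X,U)\,\tau(X)^a$, where $U$ is unobserved and its distribution differs between the studies. Suppose also that both studies are internally valid. Then both have risk ratio $\tau(x)$. Their risk differences disagree wherever $\tau(x)\neq1$ and their baseline risks differ. The additive CMR fails, although the observational study gives the correct relative effect for every $x$.

One might fear that with a free scale only a change in the sign of the effect remains detectable. Much more is detectable, because one scale must serve all subgroups.

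**Example 2.2.** Consider these (control, treated) risks.

| | RCT | Observational |
|---|---|---|
| subgroup $x$ | (0.20, 0.50) | (0.55, 0.70) |
| subgroup $x'$ | (0.25, 0.45) | (0.50, 0.75) |

Either row alone can be reconciled by a suitable scale. However, for every effect measure, the RCT finds the larger effect in $x$ and the observational study finds it in $x'$. We call such a pair a *reversal*.

## 3 SCALE-FREE FALSIFICATION TESTS

### 3.1 Signals for a Nonlinear Contrast

For a scale $g$, define the residual

$$R_g(z)=g(z_{11})-g(z_{10})-g(z_{01})+g(z_{00})=\sum_j e_j\,g(z_j),$$

where $j=(s,a)$ and $e_j=(-1)^{s+a}$. The CMR of Hussain et al. says that $R_g(\mu(X))=0$ for the identity scale. That residual is linear in the risks and has an unbiased signal when the propensities are known.

For a general scale, we expand $g$ around a pilot estimate $\tilde\mu$ and estimate the powers of $\mu-\tilde\mu$ from separate folds. Appendix A.2 builds in this way two conditionally independent signals $\psi_g,\psi'_g$ whose means are close to $R_g(\mu)$. We retain $g$ when $\langle\psi_g,\psi_g'\rangle$ is small, and we reject when no scale is retained. For unrestricted scales we simply use $\Gamma(\tilde\mu,\cdot)$.

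### 3.2 Minimax Sample Sizes

**Theorem 3.1** (*Finitely Many Subgroups*). Consider setting (F) under Assumption 2.1. Fix $r\ge1$, let $0<\varepsilon\le1/2$, and put

$$N_r(K,\varepsilon)=\frac{\sqrt K}{\varepsilon^2}+\frac{K}{\varepsilon^{2/r}}+\frac{\min\{K,\varepsilon^{-1/r}\}}{\varepsilon^2}.$$

1. There is $C=C(r,H)$ such that an $\varepsilon$-test for $\mathcal G_r$ exists if $n\ge C\,N_r(K,\varepsilon)\log^4(2K/\varepsilon)$.
2. For every $\eta>0$ there are $c,\varepsilon_0>0$, depending only on $(r,H,\eta)$, with the following property. For all $K\ge1$ and $\varepsilon\le\varepsilon_0$, no $\varepsilon$-test for $\mathcal G_r$ exists if $n\le c\,K^{-\eta}N_r(K,\varepsilon)$.
3. Both statements hold, with $N_1\asymp K/\varepsilon^2$, for every class $\mathcal G$ such that $\mathcal G_1\subset\mathcal G\subset\mathcal E$.

The lower bounds hold even if outcomes are binary, the covariate densities are known to be uniform, and the risks in the larger study are known exactly.

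**Remark 3.1.** The three terms have different origins.

- The first is needed already on the additive scale.
- The second is the cost of permitting scales that bend at a resolution the trial cannot see. It calls for about $\varepsilon^{-2/r}$ patients *per subgroup*. It remains even if the least favorable scale is announced.
- The third is the cost of estimating the scale.

**Remark 3.2.** Let $K\asymp\varepsilon^{-\omega}$ with $\omega>0$. The required sample size is $\varepsilon^{-\chi+o(1)}$, where

$$\chi=\max\{2+\omega/2,\ \ \omega+2/r,\ \ 2+\min(\omega,1/r)\}.$$

This equals the classical testing exponent $2+\omega/2$ exactly when $2/r\le\omega\le4-4/r$. Hence for $r<3/2$ an unknown scale carries a polynomial cost for every $\omega>0$. For $r=2$ it carries no polynomial cost when $\varepsilon^{-1}\le K\le\varepsilon^{-2}$.

For continuous covariates, let $\varepsilon_n^*(\mathcal G)$ be the infimum of the $\varepsilon$ for which an $\varepsilon$-test exists.

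**Theorem 3.2** (*Continuous Covariates*). Consider setting (C) under Assumption 2.1. The following hold for all large $n$, with constants depending only on $(\beta,d,r,H)$.

1. For every $\beta>0$, $d\ge1$ and $\mathcal G_1\subset\mathcal G\subset\mathcal E$,
$$\frac{c}{\log n}\,n^{-\beta/(2\beta+d)}\le\varepsilon_n^*(\mathcal G)\le C\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}.$$
2. Let $r>1$ and $\rho_n=\max\{n^{-2\beta/(4\beta+d)},\,n^{-r\beta/(2\beta+d)}\}$. Then $\varepsilon_n^*(\mathcal G_r)\ge c\rho_n/\log^r n$. If $\beta>d/4$ and $r\ge2\beta/d$, then also $\varepsilon_n^*(\mathcal G_r)\le C\rho_n\log^2n$.

The lower bounds hold under the same simplifications as in Theorem 3.1.

**Remark 3.3.** The exponent in part 1 is that of estimating a regression function from the smaller study alone (Stone, 1982). For $d/4<\beta\le d/2$ the theorem covers every $r\ge1$. In that range the exponent increases linearly in $r$ until it reaches the classical testing exponent $2\beta/(4\beta+d)$, which happens at

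$$r^*=\frac{4\beta+2d}{4\beta+d}.$$

**Remark 3.4.** Each upper bound is proved by constructing a set $\hat{\mathcal G}$ that satisfies, with probability at least $0.95$,

$$\{m\in\mathcal G:\Gamma(\mu,m)=0\}\subset\hat{\mathcal G}\subset\{m\in\mathcal G:\Gamma(\mu,m)<\varepsilon\}.\tag{1}$$

The test rejects when $\hat{\mathcal G}$ is empty. When it does not reject, it returns scales on which the studies agree to within $\varepsilon$.

**Remark 3.5.** The main lower bound uses two scales that ripple in opposite phases. Shifting a subgroup's trial risks by half a period exchanges the two. If the shift has a binomial distribution, the trial can hardly tell which scale a subgroup follows. A population in which half the subgroups follow each scale therefore looks valid, although it contains many reversals.

### 3.3 Explainability of the Scale-Free Test

Let $f$ be a nonzero function on $\mathcal X$ with finite support. Collect the positive and negative terms of $\sum_xf(x)R_g(\mu(x))$ into two measures of equal mass:

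$$P_f=\sum_{x,j}(e_jf(x))_+\,\delta_{\mu_j(x)},\qquad Q_f=\sum_{x,j}(e_jf(x))_-\,\delta_{\mu_j(x)}.$$

We call $f$ a *witness with margin $\gamma>0$* if

$$P_f[t+\gamma,\infty)\ge Q_f[t,\infty)\quad\text{for all }t.$$

Coupling the two measures by their quantiles shows that a witness satisfies $\sum_xf(x)R_g(\mu(x))>0$ for *every* scale $g$. In Example 2.2, the weights $f(x)=-1$ and $f(x')=1$ form a witness with margin $0.05$.

**Theorem 3.3** (*Scale-Free Witness*).

1. For any measurable $\mu:\mathcal X\to I^4$, if $\Gamma(\mu,\mathcal G_\uparrow)>4\gamma$, then there is a witness with margin $\gamma$ supported on at most $2/\gamma+4$ covariate values.
2. In settings (F) and (C), $\Gamma(\mu,\mathcal G_\uparrow)=0$ if and only if there is no witness.

**Remark 3.6.** The proof finds the witness by linear programming. Suppose that the pilot estimate is uniformly within $\delta$ of $\mu$, and reject when it has a witness with margin $3\delta$. That function is then a witness for the true risks, with margin $\delta$. By part 1, the rule rejects whenever $\Gamma(\mu,\mathcal G_\uparrow)>14\delta$. It therefore attains the upper bounds for $\mathcal G_\uparrow$ in Theorems 3.1 and 3.2.

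## 4 RELATED WORK

**Falsification using trials**: The closest work is Hussain et al. (2023), who test agreement of additive contrasts. De Bartolomeis et al. (2024) allow a tolerance, Cui and Yang (2026) assess fitted effect estimates, and Armendariz and Huber (2026) compare several sites. Xu et al. (2026) test whether two trials can be reconciled on a given additive or multiplicative scale. All of these fix the scale. Fawkes et al. (2025) show that, without smoothness, a trial can falsify an observational estimate but cannot validate it. Our lower bounds concern falsification itself.

**Scale dependence and removable interactions**: Colnet et al. (2023) study which effect measures generalize. Roth and Sant'Anna (2023) characterize when parallel trends holds under every monotone transformation of the outcome. Our null says that the interaction between study and treatment is *removable* by some transformation of the means. This notion has a long history (Tukey, 1949; Loftus, 1978; Berrington de González and Cox, 2007). For exact finite data it is characterized by linear inequalities (Scott, 1964), and Theorem 3.3 is a quantitative version of Scott's argument. We know of no earlier minimax theory for testing removability.

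**Testing and functional estimation**: The classical testing rates and the random-sign lower bound are Ingster's (see Ingster and Suslina, 2003). Lepski et al. (1999) used priors with matching moments for nonsmooth functionals, and Juditsky and Nemirovski (2002) showed that some shape tests are almost as hard as estimation. Our third construction follows that method. Bias reduction by Taylor expansion with independent copies goes back to Ibragimov et al. (1987), and Koltchinskii and Zhilova (2021) found related smoothness thresholds for functionals. The new steps here are the pair of opposite-phase scales and the control of the quadratic statistic uniformly over all $r$-smooth scales.

## 5 DISCUSSION & LIMITATIONS

A trial can check conditional effects that it is too small to estimate, but in the worst case this ability depends on prior knowledge of the scale. Monotonicity alone, even with slopes bounded above and below, leaves no polynomial saving. Smoothness recovers the saving to the extent given by Theorems 3.1 and 3.2.

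Our bounds determine exponents, not logarithmic factors or constants. For continuous covariates and $r>1$, the exponent remains open when $\beta\le d/4$ or $r<2\beta/d$. The tests use the smoothness parameters. The test for smooth scales searches an exponentially large net, so it is an existence result and not a practical algorithm. We require one scale common to all subgroups and make no claim outside the region of overlap. As with the additive test, a rejection does not say whether internal or external validity failed.

## APPENDIX

## A Proofs

Put $L=\log n$ and $\bar n=n/L$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters.

### A.1 Preliminaries

For $g\in\mathcal G_1$ and $z\in I^4$,

$$\frac{|R_g(z)|}{2H}\le\operatorname{dist}(z,\Sigma_g)\le H\,|R_g(z)|.\tag{2}$$

The left inequality holds because $g$ is $H$-Lipschitz. For the right one, suppose that $R_g(z)>0$; the other case is symmetric. Move the coordinates one after another, coordinate $j$ in direction $-e_j$, until each reaches an end of $I$. The residual falls at rate at least $1/H$ and ends negative. It therefore vanishes within path length $HR_g(z)$.

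**Lemma A.1** (*Local Fits*). Partition $\mathcal X$ into $K'\le c\bar n$ cells: its points in (F), or congruent cubes in (C). Using a fixed fraction of $n$ patients from one sample, fit by least squares in each cell a constant in (F), or a polynomial of degree less than $\beta$ in (C). With probability at least $1-n^{-2}$, the covariates are such that the following hold conditionally on them.

- The fits in different cells are independent and bounded by $C$.
- The bias is zero in (F), and at most $CK'^{-\beta/d}$ everywhere in (C).
- With probability at least $1-n^{-2}$, the fit is everywhere within $C\sqrt{K'/\bar n}$ of its mean.

*Proof.* On a cell, let $\phi$ be the vector of basis polynomials, rescaled from the unit cube and orthonormal under the uniform law on the cell. It is bounded. With $n'$ patients, the matrix $(K'/n')\sum_{X_i\in\text{cell}}\phi(X_i)\phi(X_i)^\top$ has mean at least $H^{-1}$ times the identity.

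Apply Bernstein's inequality to each entry and take a union bound. With the stated probability, all these matrices have least eigenvalue at least $1/(2H)$, and all cells hold at most $Cn/K'$ patients. Each fitted coefficient is then a weighted sum of at most $Cn/K'$ outcomes, with weights bounded by $CK'/n$. This gives boundedness. Polynomials are reproduced exactly, so Taylor's theorem gives the bias bound. Hoeffding's inequality for the coefficients and a union bound give the last claim. ∎

Apply the lemma to one fold of each sample, with $K'=K$ in (F) and $K'\asymp\bar n^{d/(2\beta+d)}$ in (C), and truncate the fits to $I$. This gives a pilot $\tilde\mu$ with $\max_j\|\tilde\mu_j-\mu_j\|_\infty\le\delta$, with probability at least $1-Cn^{-2}$, where

$$\delta=C\sqrt{K/\bar n}\ \text{ in (F)},\qquad \delta=C\bar n^{-\beta/(2\beta+d)}\ \text{ in (C)}.\tag{3}$$

### A.2 Proofs of the Upper Bounds in Theorems 3.1 and 3.2

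**The plug-in test.** The map $\mu\mapsto\Gamma(\mu,m)$ is 1-Lipschitz in $L^2(\nu;\mathbb R^4)$. Hence $\hat{\mathcal G}=\{m\in\mathcal G:\Gamma(\tilde\mu,m)\le2\delta\}$ satisfies (1) for every class $\mathcal G$ and every $\varepsilon>4\delta$.

This proves the upper bounds in Theorem 3.1(3) and Theorem 3.2(1). It also proves Theorem 3.1(1) when $r=1$ or $K\le\varepsilon^{-1/r}$, because then $N_r\ge K/\varepsilon^2$.

**The quadratic test.** Now let $r>1$, and fix an accuracy $\rho\in[1/n,1)$. Let $J_*$ be the least power of two that is at least $\rho^{-1/r}$. The *levels* $J$ are $1,2,4,\dots,J_*$. There are at most $CL$ of them.

Fix an integer $k$ with $1\le k<r$, and split each sample into a pilot fold and folds $l=1,\dots,2k$. At level $J$ we use a partition into $K_J\le c\bar n$ cells, with at least as many cells as the pilot has. Let $\Delta^{(l)}_{J,j}$ be the fit of $\mu_j$ from fold $l$ on this partition, minus $\tilde\mu_j$, truncated to $[-\sigma_J,\sigma_J]$. Here

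$$\sigma_J=C\sqrt{K_J/\bar n},$$

with $C$ so large that $\sigma_J$ exceeds the sum of $\delta$ and the bias and deviation bounds in Lemma A.1.

Condition on the pilot and on all covariates, and assume that the events of Lemma A.1 concerning them hold. These events have probability at least $1-CLn^{-2}$. All expectations below are conditional. Truncation changes each mean by at most $Cn^{-2}$, so

$$\|E\Delta^{(l)}_{J,j}-(\mu_j-\tilde\mu_j)\|_\infty\le b_J,$$

where $b_J$ is the bias bound plus $Cn^{-2}$.

**Lemma A.2.** Suppose that the following hold at every level $J$:

- (a) $\delta^{\min(r,k+1)}\lesssim\rho$ and $b_J\lesssim\rho J^{r-1}$;
- (b) $\rho^{-2-1/r}\lesssim\bar n$;
- (c) $\sqrt{K_J}\,J^{3/2-r}\lesssim\bar n\rho^2$;
- (d) either $k=1$ or $\sigma_J\lesssim1/J$.

Then there is a set $\hat{\mathcal G}\subset\mathcal G_r$ satisfying (1) with $\varepsilon=CL\rho$, with conditional probability at least $0.98$.

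*Proof.* We use two classical facts about the $r$-Hölder ball on an interval. Its sup-norm metric entropy at radius $t$ is $O(t^{-1/r})$ (Kolmogorov and Tikhomirov, 1959). Its elements satisfy the interpolation inequality $\|f^{(i)}\|_\infty\lesssim\|f\|_\infty^{1-i/r}$ for integers $i<r$.

*Step 1: decomposing the scale.* Choose $J^{-r}$-nets $\mathcal N_J\subset\mathcal G_r$ in sup norm, with $\log|\mathcal N_J|\lesssim J$ and nearest-point maps $\pi_J$. For $g\in\mathcal N_{J_*}$, put $g_1=\pi_1g$ and $g_J=\pi_Jg-\pi_{J/2}g$ for $J\ge 2$. Then $g=\sum_Jg_J$. As $g$ varies, $g_J$ takes at most $e^{CJ}$ values. By interpolation,

$$\|g_J^{(i)}\|_\infty\lesssim J^{i-r}\qquad(0\le i\le k).\tag{4}$$

Define

$$\psi_g=\sum_je_j\Big[g(\tilde\mu_j)+\sum_J\sum_{i=1}^k\frac{g_J^{(i)}(\tilde\mu_j)}{i!}\prod_{l=1}^i\Delta^{(l)}_{J,j}\Big].$$

Define $\psi'_g$ in the same way from folds $k+1,\dots,2k$, and let $U(g)=\langle\psi_g,\psi_g'\rangle$.

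*Step 2: bias.* The folds are independent, so the mean of $\prod_{l\le i}\Delta^{(l)}_{J,j}$ is within $i\,b_J\sigma_J^{i-1}$ of $(\mu_j-\tilde\mu_j)^i$. Taylor's theorem for $g=\sum_J g_J$, together with (4), (a) and (d), gives

$$\|E\psi_g-R_g(\mu)\|_\infty\lesssim\delta^{\min(r,k+1)}+\sum_JJ^{1-r}b_J\lesssim L\rho.\tag{5}$$

The same bound holds for $\psi'_g$.

*Step 3: noise in a fixed direction.* Write $\xi_g=\psi_g-E\psi_g=\sum_J\xi_{g,J}$, and define $\xi'_g$ and $\xi'_{g,J}$ likewise. The function $\xi_{g,J}$ depends on $g$ only through $g_J$. It is centered and independent across the cells of level $J$. By (4) and (d), it is bounded by $CJ^{1-r}\sigma_J$.

For a fixed $f\in L^2(\nu)$, the Cauchy–Schwarz inequality bounds the contribution of one cell to $\langle\xi_{g,J},f\rangle$ by $CJ^{1-r}\sigma_JK_J^{-1/2}\|f1_{\text{cell}}\|$. Hoeffding's inequality therefore gives

$$P\Big(|\langle\xi_{g,J},f\rangle|>CJ^{1-r}\|f\|\sqrt{t/\bar n}\Big)\le2e^{-t}.\tag{6}$$

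*Step 4: linear terms.* Apply (6) with $f=E\psi_g'$ and $t$ a large multiple of $J_*$. Take a union bound over $g\in\mathcal N_{J_*}$ and all levels. We have $\sum_JJ^{1-r}\lesssim1$, and $J_*/\bar n\lesssim\rho^2$ by (b). Thus, with probability at least $0.99$, for all $g\in\mathcal N_{J_*}$,

$$|\langle\xi_g,E\psi'_g\rangle|\lesssim\rho\|E\psi'_g\|,\qquad|\langle\xi'_g,E\psi_g\rangle|\lesssim\rho\|E\psi_g\|.\tag{7}$$

*Step 5: the quadratic term.* Let $J\le J'$. Condition on folds $k+1,\dots,2k$, and apply (6) with $f=\xi'_{g,J'}$ and $t$ a large multiple of $J'$. There are at most $e^{CJ'}$ pairs $(g_J,g_{J'})$, so the failure probabilities can be summed over all pairs and levels. By (c),

$$|\langle\xi_{g,J},\xi'_{g,J'}\rangle|\lesssim J^{1-r}\,\frac{J'^{\,3/2-r}\sqrt{K_{J'}}}{\bar n}\lesssim J^{1-r}\rho^2.$$

For $J>J'$, exchange the two sets of folds. Summing over levels shows that, with probability at least $0.99$, for all $g\in\mathcal N_{J_*}$,

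$$|\langle\xi_g,\xi_g'\rangle|\lesssim L\rho^2.\tag{8}$$

*Step 6: conclusion.* By (5), (7) and (8), for all $g\in\mathcal N_{J_*}$,

$$\big|U(g)-\|R_g(\mu)\|^2\big|\le\tfrac12\|R_g(\mu)\|^2+C_1L^2\rho^2.$$

For any $g\in\mathcal G_r$, the residuals of $g$ and $\pi_{J_*}g$ differ by at most $4\rho$. Set

$$\hat{\mathcal G}=\{g\in\mathcal G_r:\ U(\pi_{J_*}g)\le(C_1+24)L^2\rho^2\}.$$

This set contains every $g$ with $\|R_g(\mu)\|=0$. Each of its elements has $\|R_g(\mu)\|\lesssim L\rho$. Now (1) follows from (2). ∎

**Proof of Theorem 3.1(1) for $r>1$ and $K>\varepsilon^{-1/r}$.** Discard patients until $n$ is at the stated threshold, so that $L\asymp\log(2K/\varepsilon)$. Take $k=\lceil r\rceil-1$, $K_J=K$ and $\rho=\varepsilon/(CL)$. If the constant in the threshold is large enough, then

$$\bar n\ge\sqrt K\rho^{-2}+K\rho^{-2/r}+\rho^{-2-1/r}.\tag{9}$$

It follows that $\delta\asymp\sigma_J\lesssim\rho^{1/r}\lesssim1/J$. This gives (a) and (d), and (b) is immediate.

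The left side of (c) is a power of $J$, so it suffices to check $J=1$ and $J=J_*$. At $J=1$, condition (c) follows from the first term of (9). At $J=J_*$ it reads $\bar n\gtrsim\sqrt K\rho^{-1-3/(2r)}$. The right side is the geometric mean of the last two terms of (9). ∎

**Proof of the upper bound in Theorem 3.2(2).** Put $\delta_0=\bar n^{-\beta/(2\beta+d)}$, and take

$$k=1,\qquad \rho=\max\{\bar n^{-2\beta/(4\beta+d)},\delta_0^r\},\qquad K_J\asymp\min\{\delta_0,\rho J^{r-1}\}^{-d/\beta}.$$

Note that $\delta_0^2\le\rho\le\delta_0$. Since $\beta>d/4$, we have $K_J\lesssim\bar n^{2d/(4\beta+d)}=o(\bar n)$, so Lemma A.1 applies. Conditions (a) and (d) hold by construction. Condition (b) holds because $\bar n\ge\rho^{-2-d/(2\beta)}$ and $1/r\le d/(2\beta)$.

For (c), use

$$\sqrt{K_J}\lesssim\delta_0^{-d/(2\beta)}+(\rho J^{r-1})^{-d/(2\beta)}.$$

Each summand, multiplied by $J^{3/2-r}$, is a power of $J$. So again only the two end levels need checking.

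- At $J=1$, both summands are at most $\rho^{-d/(2\beta)}\le\bar n\rho^2$.
- At $J=J_*$, we have $\rho J_*^{r-1}\ge\rho^{1/r}\ge\delta_0$. Both summands are then at most $\delta_0^{-d/(2\beta)}=\delta_0\sqrt{\bar n}\le\rho^{1/r}\sqrt{\bar n}$. Multiplying by $J_*^{3/2-r}\asymp\rho^{1-3/(2r)}$ gives a quantity of order $\sqrt{\bar n}\,\rho^{1-1/(2r)}$, which is $\lesssim\bar n\rho^2$ by (b).

Lemma A.2 now gives separation $CL\rho\le C\rho_n\log^2n$. ∎

### A.3 Proofs of the Lower Bounds in Theorems 3.1 and 3.2

The problem is symmetric in the two studies, so assume that $n=n_0$. Take uniform covariates and Bernoulli outcomes. Each construction gives two priors on $\mu$, under which the observational risks are the same fixed functions. It suffices to arrange three properties:

- the first prior is supported on the null;
- under the second, the discrepancy is at least $\varepsilon$ with probability at least $1/2$;
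- the two induced laws of the trial data are within $1/4$ in total variation.

An $\varepsilon$-test would reject with probability at most $0.05$ under the first law and at least $0.475$ under the second. This contradicts the third property.

**Lemma A.3** (*Matching Moments*). Let the trial risks be fixed functions with values in $[1/4,3/4]$, plus random perturbations bounded by $M$. Suppose that the perturbations are supported on $B$ disjoint blocks, each of $\nu$-mass at most $1/B$, and are independent across blocks. Suppose that, within each block, two priors give the same expectation to every product of fewer than $D$ values of the perturbations. If $\vartheta=33nM^2/(BD)\le1/2$, then the laws of the trial data are within $2B\vartheta^{D/2}$ in total variation.

*Proof.* Condition on the covariates, and consider a block containing $N$ trial patients. Let patient $i$ have unperturbed risk $p_i$ and perturbation $w_i$. Put

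$$y_i=\frac{Y_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad f_i=\frac{w_i}{\sqrt{p_i(1-p_i)}},$$

so that $f_i^2\le6M^2$. Relative to the unperturbed law, the mixture density is

$$E_{\text{prior}}\prod_i(1+y_if_i)=\sum_{T\subset\{1,\dots,N\}}\Big(\prod_{i\in T}y_i\Big)\,E_{\text{prior}}\prod_{i\in T}f_i.$$

The products $\prod_{i\in T}y_i$ are orthonormal, and the terms with $|T|<D$ agree under the two priors. By the Cauchy–Schwarz inequality, the squared total variation distance for the block is at most $\sum_{t\ge D}\binom Nt(6M^2)^t$.

Since $E\binom Nt\le(2n/B)^t/t!$, the expectation of this bound is at most $\sum_{t\ge D}\vartheta^t\le2\vartheta^D$. Apply Jensen's inequality and sum over the blocks. ∎

The first two constructions serve both settings. In (F), the cells are the $K$ points, and we put $\phi_{\rm in}=\phi_{\rm out}=1$. In (C), the cells are $K=h^{-d}$ congruent cubes. On each cube, $\phi_{\rm in}$ and $\phi_{\rm out}$ are rescaled copies of two fixed smooth functions with values in $[0,1]$, compactly supported in its interior. They satisfy:

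- $\phi_{\rm out}=1$ on the support of $\phi_{\rm in}$;
- $\phi_{\rm in}=1$ on a *core* occupying a fixed fraction of the cell.

In (F), the core is the cell itself.

#### Construction 1: the testing term

In this construction and the next, we subtract $1/2$ from every risk. For a small $u>0$, set $\mu_{00}=\mu_{10}=-u$ and $\mu_{11}=u$. Under the first prior, $\mu_{01}=u$, so the studies agree on the identity scale. Under the second, $\mu_{01}=u+4u\zeta\phi_{\rm in}$, with an independent uniform sign $\zeta$ for each cell.

With probability at least $1/2$, at least half the cells have $\zeta=-1$. On their cores, the two risk differences are $-2u$ and $2u$. At any point of any $\Sigma_m$, the two risk differences have the same sign. Hence $\Gamma(\mu,\mathcal E)\gtrsim u$.

Let $\zeta'$ be an independent copy of the signs. The second moment of the likelihood ratio is

$$E\Big(1+\sum_{\text{cells}}w\,\zeta\zeta'\Big)^n\le\cosh(nw)^K\le\exp(Cn^2u^4/K),$$

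for a constant $0\le w\le96u^2/K$. The total variation distance is therefore at most $1/4$ if $n\le c\sqrt K/u^2$.

In (F), taking $u\asymp\varepsilon$ shows that no test exists when

$$n\le c\sqrt K/\varepsilon^2.\tag{10}$$

In (C), take $h\asymp n^{-2/(4\beta+d)}$ and $u=ch^\beta$. The Hölder constraint holds for small $c$, and we obtain $\varepsilon_n^*\gtrsim n^{-2\beta/(4\beta+d)}$.

#### Construction 2: two scales in opposite phase

*The scales.* Let $D\ge1$ be an integer, let $(D+3)\lambda\le1/4$, and put $u=c_0\lambda^r$. Define

$$g_\pm(w)=w\pm u\cos(\pi w/\lambda).$$

For a small constant $c_0\le1/20$, both scales belong to $\mathcal G_r$ and have slope at least $4/5$. For every real $t$ and integer $i$,

$$g_\pm(t)-g_\pm(-t)=2t,\qquad g_\pm(\lambda i+w)=\lambda i+g_{\pm(-1)^i}(w).\tag{11}$$

*The risks.* Divide the cells into types I and II, with at least $K'=\lfloor K/2\rfloor$ of each. Give type I the offset $o=0$ and type II the offset $o=u/3$. Draw $i\sim\mathrm{Binomial}(D,1/2)$ independently for each cell. In a cell that *follows* $g_\pm$, put $t=(\lambda/2+o)\phi_{\rm in}$ and

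$$\mu_{10}=-t,\qquad\mu_{11}=t,\qquad\mu_{00}=(\lambda i+o)\phi_{\rm out},\qquad\mu_{01}=g_\pm^{-1}\big(g_\pm(\mu_{00})+2t\big).$$

By (11), $R_{g_\pm}(\mu)=0$ throughout that cell. The observational risks depend on neither $i$ nor the sign.

Under the first prior, every cell follows $g_+$, so the null holds. Under the second, type I cells follow $g_+$ and type II cells follow $g_-$.

*The priors are close.* Let $F_\pm(o,t)=g_\pm^{-1}(g_\pm(o)+2t)-o$. Then $F_\pm(o,0)=0$, and $|F_\pm(o,t)|\le2\lambda$ for the values of $t$ used here. Wherever $t\ne0$ we have $\phi_{\rm out}=1$. So (11) gives, throughout the cell,

$$\mu_{01}=\mu_{00}+F_{\pm(-1)^i}(o,t).\tag{12}$$

Every product of fewer than $D$ trial risks in the cell therefore has the form

$$P_0(i)\pm(-1)^iP_1(i),$$

where $P_0$ and $P_1$ are polynomials of degree less than $D$ that do not depend on the sign. The sum $\sum_i\binom Di(-1)^iP_1(i)$ vanishes. The expectation of the product is thus the same for both signs. Lemma A.3 applies with $B=K$ and $M=(D+3)\lambda$.

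*The second prior is far from every effect measure.* Take a type I cell and a type II cell with the same even $i$. On their cores, the risk vectors are

$$z^{\rm I}=\big(\lambda i,\ \lambda i+v_{\rm I},\ -\tfrac\lambda2,\ \tfrac\lambda2\big),\qquad z^{\rm II}=\big(\lambda i+\tfrac u3,\ \lambda i+v_{\rm II},\ -\tfrac\lambda2-\tfrac u3,\ \tfrac\lambda2+\tfrac u3\big),$$

where

$$g_+(v_{\rm I})=\lambda+u\ge g_+(\lambda+u),\qquad g_-(v_{\rm II})=g_-(\tfrac u3)+\lambda+\tfrac{2u}3\le\lambda+u=g_-(\lambda).$$

Hence $v_{\rm I}\ge\lambda+u$ and $v_{\rm II}\le\lambda$. It follows that $e_j(z^{\rm II}_j-z^{\rm I}_j)\ge u/3$ for all four $j$, so the pair is a reversal.

For every $m\in\mathcal E$, the function $m(z_{10},z_{11})-m(z_{00},z_{01})$ is strictly increasing in each $e_jz_j$. At least one of $z^{\rm I}$ and $z^{\rm II}$ is therefore at distance at least $u/6$ from $\Sigma_m$.

It remains to count such pairs. Among $K'$ cells of each type, let $N_i^{\rm I}$ and $N_i^{\rm II}$ count those that drew the value $i$, and let $p_i$ be its binomial probability. The number of disjoint pairs is at least

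$$\sum_{i\text{ even}}\min(N^{\rm I}_i,N^{\rm II}_i)\ge\frac{K'}2-\sum_i\big(|N_i^{\rm I}-K'p_i|+|N_i^{\rm II}-K'p_i|\big).$$

The last sum has mean at most $2\sum_i\sqrt{K'p_i}\le2\sqrt{K'(D+1)}$. If $K'\ge256(D+1)$, Markov's inequality gives at least $K'/4$ pairs with probability at least $1/2$. On that event,

$$\Gamma(\mu,\mathcal E)\ge c\lambda^r,$$

with $c$ independent of $D$.

*Setting (F).* Fix $D\ge2/\eta$, and take $\lambda\asymp\varepsilon^{1/r}$. This is allowed for $\varepsilon\le\varepsilon_0$. If

$$n\le cK^{1-2/D}\varepsilon^{-2/r},\tag{13}$$

then $\vartheta$ is at most a small multiple of $K^{-2/D}$. Lemma A.3 bounds the total variation distance by $1/4$, so no test exists. If $K'<256(D+1)$, then $K$ is bounded, and (13) is covered by (10).

*Setting (C).* After rescaling by $\lambda$, the scales become $w\pm(u/\lambda)\cos\pi w$. These functions and their inverses have derivatives of each order bounded uniformly in $\lambda$. By (12), each centered risk is, on each cell, $D\lambda$ times a rescaled smooth function with uniformly bounded derivatives and compact support in the cell. Its $\beta$-Hölder norm is at most $CD\lambda h^{-\beta}$.

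Take $h\asymp n^{-1/(2\beta+d)}$, $D=\lceil\log n\rceil$ and $\lambda=ch^\beta/D$. The Hölder constraint holds, and $\vartheta\le C/D$. The total variation distance is at most $2n(C/D)^{D/2}$, which tends to zero. Thus

$$\varepsilon_n^*\gtrsim\big(n^{-\beta/(2\beta+d)}/\log n\big)^r.$$

Together with Construction 1, this proves the lower bound in Theorem 3.2(2).

In Constructions 1 and 2, the null scale belongs to $\mathcal G_r$ and the alternatives are far from all of $\mathcal E$. Taking $r=1$ therefore proves the lower bounds in Theorem 3.1(3) and Theorem 3.2(1).

#### Construction 3: estimating the scale

Here we work in (F) with $r>1$, and the risks are no longer centered. Put $q=\lceil r\rceil+1$ and fix $D\ge2/\eta$. For a small $\lambda>0$, let

$$u=c_0\lambda^r,\qquad B=\min\{\lfloor K/q\rfloor,\ \lfloor1/(16q\lambda)\rfloor\}.$$

Assume for now that $B$ exceeds a large constant.

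*The risks.* For $0\le b<B$ and $0\le i<q$, let $t_{b,i}=5/8+(bq+i)\lambda$, which lies in $[5/8,11/16]$. Assign $\lfloor K/(qB)\rfloor$ subgroups to each pair $(b,i)$, and give them the risks

$$\mu_{00}=\tfrac14,\qquad\mu_{10}=\tfrac12,\qquad\mu_{11}=t_{b,i},\qquad\mu_{01}=t_{b,i}-\tfrac14+u\,\theta_b\,1\{i=0\}.$$

In the remaining subgroups all four risks equal $1/2$. Block $b$ consists of the subgroups with first index $b$. Each block has mass at most $1/B$, and each pair $(b,i)$ has mass at least $1/(2qB)$.

*Small $\theta_b$ satisfy the null.* Let $\phi$ be a smooth function supported in $(-1/2,1/2)$ with $\phi(0)=1$. If all $\theta_b\in[0,1]$, then

$$g(w)=w+u\sum_b\theta_b\,\phi\big((w-t_{b,0})/\lambda\big)$$

belongs to $\mathcal G_r$ for small $c_0$. It equals the identity for $w\le1/2$, and substitution gives $R_g(\mu)=0$.

*A large $\theta_b$ violates the null.* For any $g\in\mathcal G_r$, define

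$$T(t)=g^{-1}\big(g(t)-g(\tfrac12)+g(\tfrac14)\big),\qquad t\in[5/8,11/16].$$

This is well defined, because the argument of $g^{-1}$ lies between $g(1/4)$ and $g(t)$. Since $r>1$ and $g'\ge1/H$, the $r$-Hölder norm of $T$ is bounded in terms of $r$ and $H$. Its finite difference of order $q-1$ with step $\lambda$ is thus at most $C_1\lambda^r$ in absolute value.

Along block $b$, the same finite difference of $\mu_{01}$ has absolute value $u\theta_b$, because $q-1\ge2$. Put $\theta^*=(C_1+1)/c_0$. If $\theta_b=\theta^*$, then for some $i$,

$$|T(t_{b,i})-\mu_{01}|\ge2^{-(q-1)}\lambda^r.$$

In those subgroups, $R_g(\mu)=g(T(t_{b,i}))-g(\mu_{01})$. By the slope bound and (2), their distance from $\Sigma_g$ is $\gtrsim\lambda^r$. All risks remain in $I$ when $\lambda$ is small.

*The priors.* Let $\tau_0=\theta^*$, and choose distinct $\tau_1,\dots,\tau_D\in[0,1]$. The signed measure with weight $\prod_{l\ne i}(\tau_i-\tau_l)^{-1}$ at $\tau_i$ is a divided difference of order $D$. It annihilates polynomials of degree less than $D$, and its weight at $\theta^*$ is positive.

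Normalize its negative and positive parts to probability measures $\Pi_0$ and $\Pi_1$. These have equal moments of order less than $D$. The first is supported in $[0,1]$. The second gives $\theta^*$ a mass $p>0$ that depends only on $(D,r,H)$.

Draw the $\theta_b$ independently from $\Pi_0$ under the first prior and from $\Pi_1$ under the second. Under the second, at least $pB/2$ blocks have $\theta_b=\theta^*$ with probability at least $1/2$. On that event, $\Gamma(\mu,\mathcal G_r)\ge c\lambda^r$. Choose $\lambda$ so that $c\lambda^r=\varepsilon$. Then $B\asymp\min\{K,\varepsilon^{-1/r}\}$. Lemma A.3, with $M=u\theta^*\asymp\varepsilon$, shows that no test exists when

$$n\le cB^{1-2/D}/\varepsilon^2.\tag{14}$$

If instead $B$ is bounded, then so is $\min\{K,\varepsilon^{-1/r}\}$, and the third term of $N_r$ is covered by (10).

Finally, $N_r$ is at most three times its largest term, and $B\le K$. So (10), (13) and (14) prove Theorem 3.1(2). ∎

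### A.4 Proof of Theorem 3.3

*Part 1.* Consider the grid $(\gamma/2)\mathbb Z\cap[-\gamma,1+\gamma]$. It has at most $2/\gamma+4$ intervals. For each $x$, obtain $z^+(x)$ by moving every $\mu_j(x)$ in direction $e_j$ to a grid point at distance between $\gamma/2$ and $\gamma$. Obtain $z^-(x)$ in the same way, moving in direction $-e_j$. Consider the inequalities

$$R_g(z^-(x))\le0,\qquad-R_g(z^+(x))\le0\qquad(x\in\mathcal X).\tag{15}$$

These are finitely many distinct homogeneous linear inequalities in the increments of $g$ over the grid intervals.

Suppose that (15) has a solution with all increments positive. Extend it to a continuous, strictly increasing function on $\mathbb R$. For each $x$, the residual vanishes somewhere on the segment from $z^-(x)$ to $z^+(x)$, at a point within $\gamma$ of $\mu(x)$ in each coordinate. The increasing affine map of $[\kappa-\gamma,1-\kappa+\gamma]$ onto $I$ moves points by at most $\gamma$. Composing $g$ with its inverse gives a scale $\bar g$ with $\operatorname{dist}(\mu(x),\Sigma_{\bar g})\le4\gamma$ for all $x$. This contradicts the hypothesis.

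So (15) has no positive solution. We use the following theorem of the alternative: if $Mw\le0$ has no solution with $w>0$, then some nonnegative combination of the rows of $M$ is nonnegative and nonzero. By Carathéodory's theorem for cones, at most $2/\gamma+4$ rows are needed. Let $f^-(x)$ and $f^+(x)$ be the weights of the rows involving $z^-(x)$ and $z^+(x)$.

Write this combination as $\int g\,dP'-\int g\,dQ'$, where $P'$ collects the terms with a plus sign and $Q'$ those with a minus sign. The coefficient of the increment ending at a grid point $t$ is $P'[t,\infty)-Q'[t,\infty)$. These coefficients are nonnegative, so $P'$ stochastically dominates $Q'$.

Now move every atom back from its grid point to the risk it came from. Atoms of $P'$ move up by at least $\gamma/2$, and atoms of $Q'$ move down by at least $\gamma/2$. The resulting measures satisfy

$$P[t+\gamma,\infty)\ge Q[t,\infty)\quad\text{for all }t.$$

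In particular $P\neq Q$. Put $f=f^--f^+$. Then $P_f$ and $Q_f$ are obtained from $P$ and $Q$ by subtracting a common nonnegative measure, which preserves the displayed inequality. Also $f\ne0$, since $P\ne Q$. Thus $f$ is the required witness.

*Part 2.* If $\Gamma(\mu,\mathcal G_\uparrow)>0$, part 1 gives a witness. Conversely, let $f$ be a witness with margin $\gamma$. Changing each risk on its support by less than $\gamma/2$ leaves it a witness with some positive margin. Hence, for every scale $g$, some $x$ in the support has $\operatorname{dist}(\mu(x),\Sigma_g)\ge\gamma/2$.

In (F), this point has mass $1/K$. In (C), uniform continuity of $\mu$ keeps the distance at least $\gamma/4$ on a neighborhood whose mass is bounded below independently of $g$. In both cases $\Gamma(\mu,\mathcal G_\uparrow)>0$. ∎
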